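# Correcting a value network by search: A superpolynomial query gap between perfect and imperfect information games

Claude

*Autonomous unpublished manuscript*

**Teaser:** Rare random errors in a value network are cheap to correct with perfect information, and can be superpolynomially costly without it.

**Guarantees for search in imperfect information games assume a value network that is accurate wherever it is used. We study two-player zero-sum games in which a random fraction η of the network's entries may be arbitrarily wrong and the rest are accurate to within ξ. The opponent is chosen independently of the faults, and the network cannot depend on faults more than logarithmically many steps ahead. Suppose that public branching is bounded and η is a small constant. If faults strike whole public states, as they do with perfect information, polynomially many queries bring the loss in a game of length D down to ε + 7Dξ. If faults are scattered over individual information states, logarithmic lookahead still contains enough information to correct them, provided ξ is small. Our main result is that this information cannot always be extracted efficiently. For every η > 0, there are games with hidden actions in which any search needs exp(ε^(−Ω(1/log(1/η)))) queries to lose less than ε. This holds for arbitrarily small positive ξ, with poly(1/ξ) information states per public state.**

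## Introduction

Around 1980, Beal, Nau and Pearl found that minimax search can amplify the errors of an evaluation function [1–3]. This was a puzzle, because programs search in order to overcome those errors. Althöfer later gave a positive result: by using evaluations at every level of the tree, search can suppress errors that are independent and rare enough [4].

Search with learned values has since spread to imperfect information games, through DeepStack [5], ReBeL [6] and Student of Games (SoG) [7]. SoG uses one algorithm for chess, Go, poker and Scotland Yard, and its experiments show a fixed network playing better as it searches more. Its soundness theorems, however, contain a term proportional to the network's worst error, and more search does not reduce that term. They show that search preserves the accuracy of a good network. They leave open whether search can correct a network that is occasionally very wrong.

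In this paper, we show that perfect and imperfect information games differ on this question. A network for a perfect information game evaluates a single position. With imperfect information, it returns a long vector with an entry for each private situation. We give an efficient search that tolerates a small constant fraction of wrong vectors. We then prove that no efficient search can always tolerate a constant fraction of wrong entries, however small the constant.

### Background and Terminology

We consider finite two-player zero-sum factored-observation games with perfect recall [8]. Utilities lie in $[-1,1]$, and play starts from a single history. In each step one player acts, the other takes a dummy action, and chance produces observations. Termination and the identity of the acting player are public.

A game lasts at most $D$ steps and has at most $A$ actions per decision. Each public state $s$ has at most $b\ge2$ children, and each player $i$ has a set $\mathcal S_i(s)$ of at most $W$ information states there. We write $\mathrm{ch}(I,a)$ for the information states that directly follow action $a$ at $I$. A *line* is a sequence of public states, or of one player's information states, in which each directly follows the last.

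A pair of ranges $r=(r_1,r_2)$ puts nonnegative weights on $\mathcal S_1(s)$ and $\mathcal S_2(s)$. Let $P_c(h)$ be chance's contribution to the probability of history $h$. The counterfactual mass of $I\in\mathcal S_i(s)$ and the total mass are

$$\mu_i(I)=\sum_{h\in I}P_c(h)\,r_{-i}(h),\qquad M=\langle r_1,\mu_1\rangle=\langle r_2,\mu_2\rangle .$$

The counterfactual best-response value against a continuation policy $\pi_{-i}$ is

$$BV_i^{\pi}(I)=\max_{\pi_i'}\sum_{h\in I}P_c(h)\,r_{-i}(h)\,u_i(h;\pi_i',\pi_{-i}).$$

The subgame has value $V_s(r)=\min_{\pi_2}\langle r_1,BV_1^{\pi}\rangle$. Our agent is player 1. Its *loss* is the value of the game minus its expected utility.

We use two facts about counterfactual regret minimization (CFR). Both hold for arbitrary sequences of payoffs or leaf values [9, 10].

- Regret matching over $a$ actions, with payoffs in an interval of length $\Delta$, has average regret at most $\Delta\sqrt{a/T}$ after $T$ iterations.
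- Regret against all continuation policies at an information state is at most the sum of the positive immediate regrets at and below it.

### Related Work

Error propagation in perfect information search has been studied extensively [1–4, 11], recently also for Monte Carlo tree search [12]. The closest predecessor of our positive result is [4], from which we take the idea of consulting evaluations at all levels. We claim no novelty for correction with perfect information, and we do not optimize the tolerable fault rate.

For imperfect information, the analyses in [5–7] bound exploitability in terms of a uniform error in the value function. Our playing procedure is continual re-solving [5, 13] with the max-margin objective [14]. We include its proof because we need a version that allows the evaluator to fail. The relation between counterfactual values and supergradients appears in [6, 15]. We know of no earlier upper or lower bound on correcting faulty entries of a counterfactual value network.

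The lower bound borrows three ideas from optimization and learning. Staggered linear functions hide one another inside a maximum, as in Nemirovski's construction [16]. An approximate oracle conceals a secret by answering with expectations, as in [17, 18]. One of our payoffs implements the variational formula for conditional value-at-risk [19].

## Results

We describe the results informally here and state them precisely in Materials and Methods.

### Veto Search: Algorithm Summary

With perfect information, evaluations along a line of play can outvote one another. Counterfactual value vectors are harder to combine. They depend on the ranges, and two correct vectors may disagree in every entry.

*Veto search* leaves the decision to the players. Each receives $k$ vetoes. At every public state, the game is settled at the network's values unless someone spends a veto to play on. We run CFR on this game. The search never learns which states are faulty. It succeeds because either player could have vetoed exactly those states, and CFR has low regret against that policy.

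### Theoretical Results

Faults are *clustered* if each public state fails as a whole with probability $\eta$. They are *scattered* if each information state fails separately with probability $\eta$. Both models spoil the same expected fraction of entries.

The table takes $b=4$, a small constant $\eta$, and $\xi=\varepsilon^{10}$. It assumes $D=O(1/\varepsilon)$, that $A$ and $W$ are polynomial in $1/\varepsilon$, and that the network depends on faults only $O(\log(1/\varepsilon))$ steps ahead.

| Setting | Lookahead sufficient for loss $O(\varepsilon)$ | Queries in the worst case |
|---|---|---|
| Perfect information, either model | $O(\log(1/\varepsilon))$ | polynomial (Theorem 1) |
| Imperfect information, clustered | $O(\log(1/\varepsilon))$ | polynomial (Theorem 1) |
| Imperfect information, scattered | $O(\log(1/\varepsilon))$ (Theorem 2) | at least $\exp(\varepsilon^{-\Omega(1)})$ (Theorem 3) |

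The lower bound comes from a masking effect. A counterfactual value vector describes only one good plan for the opponent. A few wrong entries can hide the agent's answer to that plan. While the answer stays hidden, the network can keep describing the same plan, and so say nothing about the plans whose values would expose earlier errors. We arrange the plans in a tree, so that exposing an error at the top requires exposing exponentially many below it.

## Discussion

SoG shows that one search can be sound in both classes of games. Our results show that efficient error correction does not carry over in the same way. With hidden information, the fraction of wrong entries does not determine how useful a network is to search. On the same games and at the same fault rate, clustered faults have polynomial cost and scattered faults have superpolynomial cost. The lower bound covers every expansion rule and equilibrium solver, including growing-tree CFR guided by the given values.

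There are several limitations. First, the hard games and networks are constructed, and we make no empirical claim about trained networks. Second, the lower bound uses hidden actions, a positive $\xi$, and small errors that are correlated with nearby faults. It does not settle the cases of public actions, $\xi=0$, or small errors chosen independently of the faults. Third, our probabilistic upper bounds concern opponents chosen independently of the faults. Finally, we do not know the best exponent in Theorem 3.

## Materials and Methods

### Faulty Counterfactual Value Networks

A pair of vectors $(f_1,f_2)$ is *$\xi$-accurate* for $(s,r)$ if:

- **(A1)** $|f_i(I)|\le\mu_i(I)$ for all $i$ and $I$.
- **(A2)** $\langle r_1,f_1\rangle+\langle r_2,f_2\rangle\le\xi M$.
- **(A3)** Some profile $\pi$ has $BV_i^\pi(I)\le f_i(I)+\xi\mu_i(I)$ for all $i$ and $I$.

This is a mass-normalized relative of the quality bounds in [7]. Conditions (A2) and (A3) hold if some profile has both regret and value error at most $\xi\mu_i(I)/2$ at each $I$. The best-response values of an equilibrium are $0$-accurate. Terminal states are always evaluated exactly.

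The *fault set* $B$ is a random set of information states, independent across public states. A public state is *faulty* if it contains a member of $B$. Under clustered faults, $B$ contains all of a public state's information states with probability $\eta$, and otherwise none. Under scattered faults, it contains each information state independently with probability $\eta$.

A *network* assigns to each outcome of $B$ a fixed function $f(s,r)$. For every $(s,r)$, the output must agree outside $B$ with some $\xi$-accurate pair. Entries in $B$ are unrestricted, and may also be correct. The network has *foresight* $R$ if its outputs at depth $t$ depend only on faults at depths at most $t+R$.

A *query* names any public state $s$. It returns either $f(s,r)$ for ranges of the agent's choice, or the rules at $s$: information states, actions, children, chance weights and terminal utilities. The agent knows the numerical parameters but not $B$. Expected loss is taken over $B$ and the play, against an opponent policy that does not depend on $B$.

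### Search with Vetoes

The veto game for $(s,r)$ starts at $s$, with $k$ vetoes per player. On arrival at a nonterminal public state, including $s$:

1. Player 1 publicly vetoes or passes.
2. If player 1 passed, player 2 publicly vetoes or passes.
3. After a veto, one step of the original game is played. After two passes, the state becomes a leaf.

A player with no vetoes left must pass. Every line therefore visits at most $2k+1$ original public states, and each player has at most $N=O(W(2b)^{2k})$ decision points.

Veto search runs $T=\lceil4AN^2/\zeta^2\rceil$ iterations of simultaneous CFR, for a tolerance $\zeta>0$. It evaluates leaves with the network at the current ranges, replacing any output that violates (A1) or (A2) by zero. It returns the average counterfactual values at the root.

### Continual Re-solving

An *evaluator* is a deterministic procedure that returns a pair satisfying (A1) and is exact at terminal states. The agent maintains its range $r_1$ and a vector $w$ of opponent values. Initially, $w$ is the evaluator's second output at the root.

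At each public state, the agent runs $T$ iterations of a one-step game.

- Player 1 chooses a one-step policy $x^t$.
- Player 2 chooses a distribution $\sigma^t$ over pairs $(J,a)$ with $\mu_2(J)>0$. This puts range $\sigma^t(J,a)/\mu_2(J)$ on each member of $\mathrm{ch}(J,a)$.
- The evaluator returns values $(f_1^t,f_2^t)$ at all children.

Player 1 updates by regret matching at each $I$, with payoff $r_1(I)\sum_{I'\in\mathrm{ch}(I,a)}f_1^t(I')$ for action $a$. Player 2 updates by regret matching with payoffs

$$g^t(J,a)=\frac{\sum_{J'\in\mathrm{ch}(J,a)}f_2^t(J')-w(J)}{\mu_2(J)} .$$

The agent plays the average of the $x^t$ and updates its range accordingly. Its new $w$ is the average of the $f_2^t$ at the child reached.

### Performance Guarantees

**Theorem 1.** *Fix $b$. Suppose each public state is faulty with probability at most $1/(8b^4)$, and the network has accuracy $\xi$ and foresight $R$. For every $\varepsilon\in(0,1)$, continual re-solving with veto search and $k=\lceil\log_2(4(D+1)b^{R+1}/\varepsilon)\rceil$ has expected loss at most $\varepsilon+7D\xi$ against every fixed opponent. Its number of queries is polynomial in $A$, $W$, $D$, $2^R$ and $1/\varepsilon$.*

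This covers clustered faults with $\eta\le1/(8b^4)$. With perfect information we have $W=1$, so it also covers scattered faults with $\eta\le1/(16b^4)$. When $W$ is large, scattered faults can spoil almost every public state. They are still correctable if queries are free.

**Theorem 2.** *Suppose faults are scattered with $\eta\le1/(8b^4)$, and the network has accuracy $\xi\in(0,1]$ and foresight $R$. For $\varepsilon\in(0,1)$, let $k=\lceil\log_2(4W(D+1)b^{R+1}/\varepsilon)\rceil$. There is an agent with unlimited queries and computation that looks at most $2k+1$ steps ahead and has expected loss at most $\varepsilon+98D(2k+1)\sqrt\xi$ against every fixed opponent.*

Our main theorem shows that polynomially many queries do not suffice at any positive fault rate.

**Theorem 3.** *Fix $\eta\in(0,1/2]$ and let $\kappa=1/(5\log_2(1/\eta))$. For all sufficiently small $\varepsilon$ and every $\xi\in(0,\varepsilon]$, there is a finite family of games with*

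$$A=b=4,\qquad W\le\xi^{-5},\qquad D=O(1/\varepsilon+\log(1/\xi)).$$

*Each game has a network with scattered faults of rate $\eta$, accuracy $\xi$, and foresight at most $\log_2(1/\varepsilon)$. Every randomized agent making at most $\exp(\varepsilon^{-\kappa}/200)$ queries has expected loss at least $\varepsilon$ in some game of the family, against a fixed minimax opponent. The agent may know the family and use unlimited computation.*

Proofs are given in the supplementary text.

# Supplementary Text

## Proofs of Theorems

We first analyze one veto search and then a whole game of re-solving, which gives Theorem 1. Replacing the evaluator gives Theorem 2. The remaining sections prove Theorem 3.

### Vetoes

**Lemma 1.** *Suppose every public line from $s$ has at most $k$ faulty states among its first $2k+1$. Then veto search returns a $(\xi+\zeta)$-accurate pair for every $r$.*

*Proof.* Every leaf output satisfies (A1) and (A2). Values and masses are propagated to the root by the same nonnegative weighted sums. The returned pair $(\bar v_1,\bar v_2)$ therefore satisfies (A1) and (A2).

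For (A3), fix a player $i$. The *honest rule* vetoes at faulty states and passes elsewhere. By assumption it never runs short of vetoes, so it never reaches a faulty leaf.

For each iteration $t$, define an opponent policy $\nu^t$ in the original subgame. It privately simulates the veto game, using the honest rule for $i$'s announcements and the $t$-th CFR policy for its own announcements and moves. On reaching a leaf, it switches to the policy supplied by (A3) for that leaf's query in iteration $t$. This is a legal policy because the honest rule depends only on the public state.

Take any policy $\pi_i$ in the original subgame, and extend it to the veto game by the honest rule. Let $\hat v^t(I)$ be its counterfactual value at a root information state $I$, computed with the leaf values of iteration $t$. Apply (A3) at each leaf reached. The leaf masses, weighted by $i$'s probabilities of reaching them, sum to $\mu_i(I)$. Hence the true counterfactual value of $\pi_i$ against $\nu^t$ is at most $\hat v^t(I)+\xi\mu_i(I)$.

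All counterfactual action values below $I$ lie in $[-\mu_i(I),\mu_i(I)]$. The CFR bound gives

$$\frac1T\sum_t\hat v^t(I)\le\bar v_i(I)+2N\sqrt{A/T}\,\mu_i(I)\le\bar v_i(I)+\zeta\mu_i(I).$$

The uniform mixture of the $\nu^t$ does not depend on $\pi_i$ or $I$, so it witnesses (A3) for player $i$. ∎

### Re-solving with an Evaluator That Can Fail

Fix $e>0$. The evaluator *fails* at $s$ if its output is not $e$-accurate for some ranges. A public state is *unsafe* if the evaluator fails at one of its children. The root is also unsafe if the evaluator fails there.

**Lemma 2.** *With $T=\lceil16AW^2/e^2\rceil$, continual re-solving has loss at most $7De+2\Pr[\text{play reaches an unsafe state}]$ against every opponent.*

*Proof.* Assume the root is safe, since otherwise the bound is trivial. Call $(r_1,w)$ *feasible* if some continuation policy of player 1 has $BV_2(J)\le w(J)+e\mu_2(J)$ for all $J$. This holds at the root by (A3).

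Suppose it holds at a safe state, witnessed by a policy $\pi^*$ with first step $x^*$. At a child, (A3) supplies one continuation policy per iteration. At each of its information states there, let player 1 select iteration $t$ with probability proportional to its range in that iteration. Best-response values against this mixture are at most the average best-response values. Masses are linear in the range, so the new pair is feasible.

Next we bound the growth of $w$. Let $r_1(x)$ and $r_2^t$ denote ranges over all children, and put

$$\omega^t=\sum_{J,a}\sigma^t(J,a)\,w(J)/\mu_2(J).$$

The total mass of the children is 1 for every $x$. By (A2),

$$\langle\sigma^t,g^t\rangle=\langle r_2^t,f_2^t\rangle-\omega^t\le e-\langle r_1(x^t),f_1^t\rangle-\omega^t .$$

Against these ranges, $\pi^*$ earns at least $-\omega^t-e$ whatever the opponent does later. So (A3) gives

$$\langle r_1(x^*),f_1^t\rangle\ge-\omega^t-2e .$$

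The two players' average regrets are at most $2W\sqrt{A/T}\le e$ and $4\sqrt{WA/T}\le e$. Combining these facts shows that the average of $g^t(J,a)$ is at most $5e$. That is,

$$\sum_{J'\in\mathrm{ch}(J,a)}w(J')\le w(J)+5e\,\mu_2(J).\tag{1}$$

By (A1), $|w|\le\mu_2$ throughout, so (1) also holds when $\mu_2(J)=0$.

Weight (1) by the opponent's own probability of playing to $(J,a)$. Sum over the tree, stopping at terminal states and at the first unsafe state on each line. The error terms total at most $5De$. If $V$ is the game value, (A2) and (A3) give $w\le-V+2e$ at the root. At terminal states, $w$ is exact. At unsafe states, the opponent's true counterfactual value is at most $w+2\mu_2$. The opponent therefore earns at most $-V+2e+5De+2\Pr[\text{unsafe}]$. ∎

*Proof of Theorem 1.* Take $\zeta=\varepsilon/(14D)$ and $e=\xi+\zeta$. Let $s_t$ be the public state at time $t$. By Lemma 1, failure at a child of $s_t$ requires a line with more than $k$ faulty states at depths $t+1,\dots,t+2k+1$.

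The state $s_t$ may depend on these faults, so we go back to time $t'=\max(0,t-2k-R)$. Searches before time $t'$ query depths at most $t'+2k$. Thus $s_{t'}$ is independent of the faults at depths greater than $t$.

At most $b^{4k+R+1}$ maximal lines lead from $s_{t'}$ to depth at most $t+2k+1$. Each has more than $k$ faulty states in the relevant window with probability at most

$$\binom{2k+1}{k+1}(8b^4)^{-(k+1)}\le(2b^4)^{-k}.$$

Sum over lines and times, and include failure at the root. This gives

$$\Pr[\text{unsafe}]\le(D+1)\,b^{R+1}2^{-k}\le\varepsilon/4.\tag{2}$$

Lemma 2 now gives the loss bound. For fixed $b$, the quantity $(2b)^{2k}$ is polynomial in $D$, $2^R$ and $1/\varepsilon$, which gives the query bound. ∎

### Scattered Faults with Unlimited Queries

The *window* below $s$ consists of $s$ and the next $2k$ levels. A fault set is *sparse* there if every line of player 1's information states in the window contains at most $k$ of its members.

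**Lemma 3.** *Suppose two games, with value functions $V$ and $V'$, have the same rules in the window below $s$. Suppose one function $f$ is $\xi$-accurate there for the first game outside a sparse set $B$, and for the second outside a sparse set $B'$. Then $|V_s(r)-V'_s(r)|\le14(2k+1)\sqrt\xi\,M$ for all $r$.*

*Proof.* At any nonterminal state in the window, write $r_1=a+d$, where $a$ is supported on $B\cup B'$ and $d$ on its complement. For $t\in[0,1]$, put

$$\phi(t)=V(a+td,r_2),\qquad\psi(t)=\langle d,f_1(a+td,r_2)\rangle .$$

Let $f^\circ$ be an accurate pair that agrees with this output outside $B$. By (A3),

$$\phi(t')\le\langle a+t'd,f_1^\circ\rangle+\xi M\quad\text{for all }t'\in[0,1].$$

By (A2), and (A3) for player 2, we have $\langle a+td,f_1^\circ\rangle\le\phi(t)+2\xi M$. Hence

$$\phi(t')-\phi(t)\le(t'-t)\psi(t)+3\xi M .$$

Apply this in both directions between consecutive multiples of $1/n$, where $n=\lceil\xi^{-1/2}\rceil$:

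$$\frac1n\sum_{j=1}^{n}\psi(j/n)-3n\xi M\;\le\;\phi(1)-\phi(0)\;\le\;\frac1n\sum_{j=0}^{n-1}\psi(j/n)+3n\xi M .$$

Since $|\psi|\le M$, this interval has length at most $14\sqrt\xi\,M$. The same interval contains the corresponding increment of $V'$. Therefore

$$|V-V'|(r_1,r_2)\le14\sqrt\xi\,M+|V-V'|(a,r_2).\tag{3}$$

A state's value is the maximum or minimum, over one-step policies, of the sum of its children's values. So the last term of (3) is at most the largest sum of differences at the children, over ranges obtained from $(a,r_2)$. Those ranges have total mass at most $M$.

Repeat this at each level. The remaining range of player 1 is supported on lines that have stayed inside $B\cup B'$. No such line has $2k+1$ members, so the range vanishes at the last level. The two games agree at terminal states. Summing the $2k+1$ error terms proves the lemma. ∎

*Proof of Theorem 2.* At $s$, the evaluator chooses any game and sparse fault set consistent with the rules and the network throughout the window. It returns a $0$-accurate pair $f'$ for that game. If there is no such choice, it returns zero.

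Suppose the true fault set is sparse in this window, and let $e_0=14(2k+1)\sqrt\xi$. Conditions (A1) and (A2) hold for $f'$. By Lemma 3, every range $r_1'$ satisfies

$$\langle r_1',f_1'\rangle\ge V'_s(r_1',r_2)\ge V_s(r_1',r_2)-e_0\langle r_1',\mu_1\rangle .$$

Apply the minimax theorem with $r_1'$ in the simplex. It yields one mixed policy of player 2 with $BV_1\le f_1'+e_0\mu_1$ in the true game. The same argument applies to the other player, so $f'$ is $e_0$-accurate.

A line of information states is determined by its last member. The count leading to (2) therefore applies with an extra factor $W$. Lemma 2 with $e=e_0+\varepsilon/(14D)$ completes the proof. ∎

### The Hard Games

Set

$$L=\left\lfloor\frac15\left(\frac{\log(1/\varepsilon)}{\log(1/\eta)}-9\right)\right\rfloor,\qquad Q=2^L,\qquad K=Q/4,\qquad\theta=\tfrac12\eta^{2L+1}.$$

Let $n$ be a power of two in $[\xi^{-4},2\xi^{-4}]$. For small $\varepsilon$ we have $K\ge4$ and

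$$\frac{\varepsilon^{-\kappa}}{32}\le K\le\varepsilon^{-\kappa},\qquad\theta\ge\frac{\theta^2}{128K}\ge\eta^{5L+9}\ge\varepsilon\ge\xi .\tag{4}$$

Consider the complete 4-ary tree of depth $K$. Each node $v$ of depth $|v|\ge2$ is called a *lock*, and has the following data.

- Its *group* $g(v)$ consists of its depth and the last two digits of its address. There are $G=16(K-1)$ groups.
- Its *weight* is $c_v=(1-2/Q)^{K-|v|}\in[1/2,1]$.
- It has $n$ *keys* $z_v(1),\dots,z_v(n)\in\{0,1\}^L$.
- It has a *site* $\lambda_v$, which is a leaf of the subtree rooted at $v$.

The family contains one game for each choice of keys and sites. Each game has three stages.

**Deal.** Player 1 privately receives a card. It is the blank card $*$ with probability $1/(G+1)$. Otherwise it is a uniformly random pair $(g,j)$ of a group and an index $j\in[n]$.

**Rounds.** A token starts at the root of the tree. While it is at an internal node $u$, player 1 takes $L$ hidden steps. If the card's group has depth $|u|+2$, player 1 enters one bit per step. Otherwise it waits. Player 2 then publicly moves the token to a child. We write $(u,\ell)$, for $0\le\ell\le L$, for the public state after $\ell$ steps of this round.

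**Showdown.** When the token reaches a leaf:

1. Player 2 publicly names a group $g$ and either the *count test* or the *key test*, using binary moves.
2. If holding $*$, player 1 privately chooses *flat* or *metered*.
3. Chance publicly reveals an index, one bit at a time. It is the card's index, or a uniformly random index if the card is $*$.
4. Player 2 chooses $\chi\in\{0,1\}$.

Player 2's utility is given below. It is zero in all cases not listed.

| Test | Card $*$ | Card $(g,j)$ in the named group |
|---|---|---|
| Count test | $-\chi$ | $\chi$ |
| Key test, where $g=g(v)$ and the leaf is $\lambda_v$ | $c_v\theta$ if flat, $c_v\chi$ if metered | $-c_v\chi$ if player 1 entered $z_v(j)$ |

These games have $A=b=4$ and $W\le2+GnQ\le\xi^{-5}$. Their length is $K(L+1)+O(\log(Gn))$, as required.

If player 1 always enters the correct key and chooses metered, every test has expected utility zero. Conversely, fix a lock $v_0$ of depth 2. Let $\nu_0$ be the policy that walks to $\lambda_{v_0}$, names the key test for $g(v_0)$, and sets $\chi=1$ with probability $\theta$. Against any agent it earns

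$$\frac{c_{v_0}\theta}{G+1}\,\Pr[\text{wrong key entered}\mid\text{card in group }g(v_0)]\;\ge\;0.\tag{5}$$

So the game has value zero and $\nu_0$ is minimax.

### Value Functions of the Hard Games

Fix a state $(u,\ell)$ and ranges. Let $q$ be the distribution on player 1's information states proportional to $r_1P_c$, chosen in a fixed way if $r_1=0$. Write $q_*$ for the mass of the blank card, $q(g,j,x)$ for the mass of card $(g,j)$ with entered bits $x$, and $q(g,j)=\sum_xq(g,j,x)$.

A *plan* for player 2 consists of a leaf below $u$, a group and test, and a vector $p\in[0,1]^n$. Here $p_j$ is the probability of $\chi=1$ after index $j$. Let $\bar p$ be the mean of $p$. The plan's *vector* lists player 2's expected utility at each information state of player 1, when player 1 best responds.

The count test for $g$ has entry $-\bar p$ at $*$, entry $p_j$ at every $(g,j,x)$, and zero elsewhere. Its best value is

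$$C_g=\sum_j\bigl(q(g,j)-q_*/n\bigr)^+ .$$

A lock $v$ is *live* if $\lambda_v$ is below $u$. All locks strictly below $u$ are live. Any other live lock is $u$ or an ancestor of $u$, and we call it *inherited*.

For a live lock $v$, let $x_j$ be the prefix of $z_v(j)$ whose length is the number of bits its group has entered so far. The key test at $\lambda_v$ has entry $c_v\min(\theta,\bar p)$ at $*$, entry $-c_vp_j$ at $(g(v),j,x_j)$, and zero elsewhere. Its best value is $c_v\Lambda_v$, where

$$\Lambda_v=\max_{\bar p\le\theta}\frac1n\sum_jp_j\,\gamma(j,x_j)\le\theta q_*,\qquad\gamma(j,x)=\bigl(q_*-n\,q(g(v),j,x)\bigr)^+ .\tag{6}$$

Let $F$ be the largest of the $C_g$ and the live $c_v\Lambda_v$. Player 1 can hold player 2 to $F$. To do so, it enters all remaining bits correctly. After a test is named, it mixes flat and metered according to a minimax policy for that test. Player 2 learns nothing before naming the test, so no policy earns more than $F$.

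### The Network

The *zone* of a lock $v$ consists of $2L+1$ public states. They are $(u,1),\dots,(u,L)$ for its grandparent $u$, and $(u',0),\dots,(u',L)$ for its parent $u'$.

Call an index $j$ *hidden* for $v$ if the information state $(g(v),j,x_j)$ belongs to $B$ at every state of the zone. Let $H_v$ be the set of hidden indices. Whatever the keys are, each index is hidden independently with probability $\eta^{2L+1}=2\theta$.

At $(u,\ell)$, every count test and every live lock makes a *report*, consisting of a score and a vector. An *exact report* gives its best value and the vector of an optimal $p$. All choices among optimizers follow fixed rules.

Inside its zone, a lock also has a *blind report*, which does not use its hidden keys. Let $X_j=x_j$ for $j\notin H_v$. For $j\in H_v$, let $X_j$ be a uniformly random string of the same length. Choose $P(j,x)\in[0,1]$ to maximize

$$\hat\Lambda=\frac1n\sum_j\mathbb E\,[P(j,X_j)\gamma(j,X_j)]\quad\text{subject to}\quad\hat p:=\frac1n\sum_j\mathbb E\,P(j,X_j)\le\theta ,$$

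taking $P=0$ wherever $\gamma=0$. By linear programming duality, some $\tau\in[0,1]$ satisfies

$$\hat\Lambda=\theta\tau+\frac1n\sum_j\mathbb E\,(\gamma(j,X_j)-\tau)^+ .\tag{7}$$

The blind report has score $c_v\hat\Lambda$. Its vector has entry $c_v\hat p$ at $*$, entry $-c_vP(j,x_j)$ at $(g(v),j,x_j)$ for each $j\notin H_v$, and zero elsewhere.

The query is *typical* for $v$ if each of

$$\frac1n\sum_jP(j,x_j),\qquad\frac1n\sum_jP(j,x_j)\gamma(j,x_j),\qquad\frac1n\sum_j(\gamma(j,x_j)-\tau)^+\tag{8}$$

is within $\xi/2$ of its expectation with $X_j$ in place of $x_j$. A lock makes its blind report when the query is in its zone and is typical for it. All other reports are exact.

The network selects a report with the highest score. It breaks ties in a fixed order that puts inherited locks last. It outputs

$$f_1(I)=-\mu_1(I)\cdot(\text{entry at }I),\qquad f_2=\mu_2\cdot(\text{score}).$$

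Before the deal it outputs zero. During the showdown it outputs a $0$-accurate pair determined by that subgame.

**Lemma 4.** *This network is $\xi$-accurate outside $B$ and has foresight $2L\le\log_2(1/\varepsilon)$.*

*Proof.* Only the states $(u,\ell)$ need checking. At a typical query, weak duality in (6), together with (7) and (8), gives $\Lambda_v\le\hat\Lambda+\xi/2$. The selected score is therefore at least $F-\xi/2$. This proves (A3) for player 2. If the selected report is exact, the other conditions are immediate.

Suppose it is blind, and put $p_j=P(j,x_j)$. Repair its vector by writing $-c_vp_j$ at $(g(v),j,x_j)$ for each $j\in H_v$. This changes only entries in $B$. The repaired vector equals the true vector of the plan $p$ except at $*$, where

$$|\hat p-\min(\theta,\bar p)|\le\xi/2 .$$

This proves (A3) for player 1. Since $p_j=0$ whenever $\gamma(j,x_j)=0$, the $q$-average of the repaired vector is

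$$c_v\Bigl(q_*(\hat p-\bar p)+\frac1n\sum_jp_j\gamma(j,x_j)\Bigr)\ge c_v\hat\Lambda-\xi .$$

This proves (A2). All entries and scores lie in $[-1,1]$, which gives (A1).

Finally, an output depends on $B$ only through the sets $H_v$ of zones containing the queried state. A zone spans $2L$ steps. ∎

The next lemma is the masking effect. One child with a blind report is enough to conceal every inherited lock, whatever ranges the agent chooses.

**Lemma 5.** *At $(u,\ell)$, suppose some child $v$ of $u$ has $|H_v|\ge\theta n$ and makes its blind report. Then the network does not select an inherited lock.*

*Proof.* By (6), every inherited lock has score at most $(1-2/Q)c_v\theta q_*$. If $C_{g(v)}\ge\theta q_*$, the count test scores at least as much. Otherwise,

$$\sum_{j\in H_v}q(g(v),j)\le\frac{|H_v|}{n}q_*+\theta q_*\le\frac{2|H_v|}{n}q_* .$$

The group of $v$ has entered all $L$ bits, so $X_j$ is uniform on $Q$ strings for $j\in H_v$. Consider the feasible choice $P=\theta n/|H_v|$ on hidden indices and $P=0$ elsewhere. It shows that

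$$\hat\Lambda\ge\frac{\theta}{|H_v|}\sum_{j\in H_v}\Bigl(q_*-\frac nQ\,q(g(v),j)\Bigr)\ge(1-2/Q)\,\theta q_* .$$

So $v$ scores at least as much as every inherited lock, and ties go against inherited locks. ∎

### Counting Queries

Draw all keys and sites independently and uniformly. Give the agent, free of charge, every set $H_v$ and every key whose index is not hidden. Condition on this information, the agent's card and its random seed. The sites and hidden keys remain independent and uniform, because the probability that an index is hidden does not depend on its key.

Assume for now that $|H_v|\ge\theta n$ for every lock. Let $U\le\exp(\varepsilon^{-\kappa}/200)$ be the query budget.

We define an *ideal experiment* that tracks what the agent can know. All locks start *unbroken*. A query belongs to node $u$ if it concerns the round at $u$, or the showdown at the leaf $u$. For $|u|\ge2$, the query *opens* $u$ if $u$ is a leaf or all four of its children are already broken. When $u$ is opened, every lock at or above $u$ whose site lies in the subtree of $u$ becomes *broken*. Its site and keys are revealed.

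Queries before the deal and in showdowns are answered truthfully, as are all queries for rules. A network query in a round is answered as the real network would answer it, with two changes:

- An unbroken lock always makes its blind report inside its zone.
- Inherited locks are omitted unless $u$ has been opened.

A showdown depends only on the locks sited at its leaf, which the query breaks. Exact reports of locks that have entered no bits use no secret information. Hence the experiment does not use a lock's hidden keys until it is broken. Until then it uses the lock's site only to test whether the site lies below an opened node.

**Lemma 6.** *The real and ideal experiments give different answers with probability at most $120\,U\exp(-1/(2\xi^2))$.*

*Proof.* Suppose a query is typical for every unbroken lock whose zone contains it. Then the first change has no effect. If $|u|\ge2$ and $u$ is not opened, it has an unbroken child, so by Lemma 5 the second change has no effect either. Nodes of smaller depth have no inherited locks.

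In the ideal experiment, the hidden keys of unbroken locks are independent and uniform given the past. Each summand in (8) lies in $[0,1]$. By Hoeffding's inequality, a query is atypical for a given unbroken lock with probability at most $6\exp(-n\xi^2/2)$. A query lies in at most 20 zones, those of 4 children and 16 grandchildren. A union bound and $n\ge\xi^{-4}$ finish the proof. ∎

**Lemma 7.** *In the ideal experiment, $v_0$ is broken with probability at most $3U(3/4)^{K-2}$.*

*Proof.* We first show that every lock $v$ satisfies

$$\Pr[v\text{ is broken}]\le2\,\mathbb E\sum_{u}4^{-(|u|-|v|)},\tag{9}$$

where the sum runs over the opened nodes $u$ in the subtree rooted at $v$.

Fix all randomness except $\lambda_v$. Let $u_1,u_2,\dots$ be the distinct nodes of this subtree that would be opened if every test of $\lambda_v$ were answered negatively. Let $\alpha_i\le4^{-(|u_i|-|v|)}$ be the probability that $u_i$ is the first of them whose subtree contains $\lambda_v$. Then $v$ is broken with probability $\alpha=\sum_i\alpha_i$, and $u_i$ is opened with probability at least $1-\sum_{j<i}\alpha_j$. The expected sum in (9) is therefore at least

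$$\sum_i\alpha_i\Bigl(1-\sum_{j<i}\alpha_j\Bigr)\ge\alpha-\frac{\alpha^2}{2}\ge\frac\alpha2 .$$

Averaging over the fixed randomness proves (9).

Let $N_h$ be the expected number of opened nodes at height $h$ above the leaves. Each query opens at most one node, so $N_0\le U$. An opened node of height $h\ge1$ has four broken children. Summing (9) over the locks of height $h-1$ gives

$$4N_h\le2\sum_{d=0}^{h-1}4^{-d}N_{h-1-d}.$$

It follows by induction that $N_h\le U(3/4)^h$, since $\frac12\cdot\frac43\sum_{d\ge0}3^{-d}=1$. The lock $v_0$ has height $K-2$, so (9) bounds its probability of being broken by

$$2\sum_{d=0}^{K-2}4^{-d}\,U(3/4)^{K-2-d}\le3U(3/4)^{K-2}.\qquad∎$$

*Proof of Theorem 3.* The games have the stated size, and Lemma 4 gives the properties of the network. By (4), the bound in Lemma 7 is at most $1/2$ for small $\varepsilon$.

Condition on the card being in group $g(v_0)$, and consider the ideal experiment. The card's index is hidden with probability at least $\theta$. Given this, $v_0$ is still unbroken at the end of the first round with probability at least $1/2$. In that case the entered string is independent of the key, so it is wrong with probability $1-1/Q\ge3/4$. The agent thus enters a wrong key with probability at least $3\theta/8$.

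By Hoeffding's inequality and $\theta\ge\xi$, some lock has $|H_v|<\theta n$ with probability at most $4^{K+1}\exp(-2/\xi^2)$. We also have $K\le1/\xi$ and $U\le\exp(1/\xi)$. For small $\varepsilon$, this probability and the bound in Lemma 6 therefore sum to at most $\xi/8\le\theta/8$.

In the real experiment, then, the key is wrong with probability at least $\theta/4$. By (5) and (4), the expected loss against $\nu_0$ is at least

$$\frac12\cdot\frac{\theta}{16K}\cdot\frac\theta4=\frac{\theta^2}{128K}\ge\varepsilon .$$

This is an average over keys and sites, so some game in the family attains it. In that game, $\nu_0$ is a fixed minimax policy that does not depend on the faults. ∎
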